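\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}

\title{The Optimal Evaluation Complexity of Decomposition-Based\\ Black-Box Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many black-box models consist of $K$ blocks, each depending on a few shared (\emph{coupling}) variables and a few \emph{private} ones. Decomposition-based global solvers sample every block over both kinds of variables together. We show that this is unnecessary once the lower bound may fail with probability $\alpha$, and we determine the true cost. Let each block have a Lipschitz gradient and depend on $a$ of the $m$ coupling variables and on $b$ private variables. If $d=a+b\ge5$, then in the worst case over overlap patterns, minimizing the average of the blocks to within $\epsilon$ takes
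\[
\Theta\Big(K\epsilon^{-b/2}+\min\big\{K,\ \min\{m^a,\,m\log\tfrac1\epsilon\}+\log\tfrac1\alpha\big\}\,\epsilon^{-d/2}\Big)
\]
block evaluations, with constants depending only on $a$ and $b$. For fixed $m$ and $\alpha$, a tight lower bound for the whole problem costs the same, in order, as optimizing a single block. For $d\le4$ we determine the complexity up to logarithmic factors. Deterministic methods need $\Theta(K\epsilon^{-d/2})$ evaluations, and so do nonadaptive randomized methods. Thus randomization and adaptivity, which do not improve the order of complexity for an unstructured smooth black box, together give a polynomial gain for partially separable ones.
\end{abstract}

\section{Introduction}

\subsection{Background}

Parameter estimation from many experiments, mixed-effects modeling and scenario-based design all lead to objectives that are sums of many low-dimensional simulations. Fasiku and Tang~\cite{FT} proposed a two-level branch-and-bound method for such problems. It branches on the coupling variables and, at each node, fits the data-driven underestimators of~\cite{ZB} to every block. They prove that a corrected underestimator is valid with high probability if it is sampled finely enough, and that the method converges if the underestimators are valid and consistent. They give no bound on the total number of evaluations, and they close with the challenge of combining data efficiency with reliability in high dimension.

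This work asks what that combination must cost. Resolving a smooth function of $d$ variables to accuracy $\epsilon$ takes about $\epsilon^{-d/2}$ evaluations, so resolving all $K$ blocks takes $K\epsilon^{-d/2}$. For a single block, allowing a failure probability saves only a constant factor~\cite{NY,Novak}. One might therefore expect $K\epsilon^{-d/2}$ to be optimal. It is not: the search over the coupling variables can be shared among the blocks, even though the blocks are unrelated functions.

\subsection{Problem Description}

Fix integers $a,b\ge1$ and put $d=a+b$. An \emph{overlap pattern} is a list $H=(S_1,\dots,S_K)$ of $a$-element subsets of $[m]=\{1,\dots,m\}$, where $m\ge a$. We call $S_k$ the \emph{scope} of block $k$. Scopes may repeat, and $Q\le\binom ma$ denotes the number of distinct ones. The problem is
\begin{equation}\label{eq:problem}
f^\star=\min_{s\in[0,1]^m,\ x_1,\dots,x_K\in[0,1]^b} f(s,x),
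\qquad
f(s,x)=\frac1K\sum_{k=1}^K f_k(s_{S_k},x_k).
\end{equation}

\begin{assumption}[Smoothness]\label{as:smooth}
Each $f_k:[0,1]^d\to[-1,1]$ has a $1$-Lipschitz gradient.
\end{assumption}

Other known bounds are handled by rescaling. A tolerance $\delta$ on the sum of the blocks corresponds to $\epsilon=\delta/K$. Our results are uniform in $K$ and $\epsilon$, so they cover this case.

An algorithm knows $H$ and may be randomized and adaptive. One \emph{evaluation} returns the value of one block at one point. The algorithm must output a point $(\hat s,\hat x)$ and a number $\LB$ such that, for all blocks satisfying Assumption~\ref{as:smooth},
\begin{equation}\label{eq:goal}
\Pr\big(f(\hat s,\hat x)-\epsilon\le\LB\le f^\star\big)\ge1-\alpha .
\end{equation}
Let $N(H,\epsilon,\alpha)$ be the smallest total evaluation budget with which this is possible. Let $N^\star(K,m,\epsilon,\alpha)$ be its maximum over all patterns with the given $K$ and $m$.

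Throughout, $\alpha\le1/8$, $\lambda=\log(1/\alpha)$, and $\epsilon$ is below a threshold that depends only on $a$ and $b$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $a$ and $b$. For $\mu\ge1$, define
\begin{equation}\label{eq:psi}
\Psi(\mu)=\bar\mu\,\min\{K/\bar\mu,\ \epsilon^{-2}\}^{\max\{0,\,1-d/4\}}\,\epsilon^{-d/2},
\qquad \bar\mu=\min\{K,\mu\}.
\end{equation}
For $d\ge4$ this is $\min\{K,\mu\}\epsilon^{-d/2}$. The function $\Psi$ is nondecreasing, and $\Psi(t\mu)\le t\Psi(\mu)$ for $t\ge1$.

\subsection{Relevant Literature}

For one function on a cube, the worst-case complexity of global optimization over a smoothness class is classical, and neither adaptivity nor randomization changes its order~\cite{NY,Novak}. Instance-dependent bounds for certified optimization of one Lipschitz function appear in~\cite{BCG,Zhao}. For problems of the form~\eqref{eq:problem}, the branch-and-bound methods of~\cite{CZ,FT} reduce the branching dimension but process every block at each node. The method of~\cite{Sass} starts from part of a data set and enlarges it as needed.

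Sampling scenarios to obtain statistical lower bounds is standard in stochastic programming~\cite{NPR,KSH}. The usual sample average analysis calls for about $(m\log(1/\epsilon)+\lambda)\epsilon^{-2}$ blocks, each resolved to accuracy $\epsilon$. This saves nothing when $\epsilon\le K^{-1/2}$, and hence nothing at a fixed tolerance on the sum. Multilevel Monte Carlo~\cite{HS,Giles} uses many coarse samples and few fine ones, and it has been combined with sample average approximation~\cite{SC}. Our Lemma~\ref{lem:ml} is an application of that idea. The closest complexity results we know concern parametric integration~\cite{HS,Heinrich}. That is a linear problem, in which the whole average is approximated as a function of a parameter, and Heinrich~\cite{Heinrich} shows that adaptivity can help randomized methods there. We are not aware of an earlier determination of the randomized complexity of~\eqref{eq:problem}.

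Two other lines of work inform the proofs. In bandit problems, the logarithmic cost of a union bound can be avoided by median elimination~\cite{EMM}, or by mirror descent when actions are combinatorial~\cite{ABL}. Our screening procedure serves the same purpose when estimates at different points share multilevel samples, and Lemma~\ref{lem:bias} adapts the lower-bound argument of~\cite{MT}. The hard instance in Lemma~\ref{lem:planted} is a multipartite form of finding a planted clique by adaptive probing~\cite{RS}. The argument of~\cite{RS} bounds the time needed to probe one planted edge. We need to show that probing many planted edges does not help to find more, and we do so by a second-moment estimate.

\subsection{Summary of Contributions}

\textbf{1. The exact evaluation complexity.}
For $d\ge5$ we prove (Theorem~\ref{thm:main})
\[
N^\star(K,m,\epsilon,\alpha)\asymp K\epsilon^{-b/2}+\Psi\big(\min\{m^a,\,m\log(1/\epsilon)\}+\lambda\big).
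\]
The first term is the cost of optimizing the private variables when the optimal coupling vector is known. The second is the cost of coupling, and it stops growing with $K$. For $d\le4$ the complexity is $K\epsilon^{-b/2}+\Psi(m+\lambda)$ up to logarithmic factors.

\medskip\noindent
\textbf{2. A lower bound for all blocks at the price of one.}
Our algorithm computes $\LB$ within the second term alone. For bounded $m$ and $d\ge5$, this cost is of order $\min\{K,\lambda\}\epsilon^{-d/2}$, which is optimal for every pattern (Theorems~\ref{thm:upper} and~\ref{thm:every}). This is the exact price of confidence, from constant $\alpha$ down to certainty.

\medskip\noindent
\textbf{3. Both randomization and adaptivity are needed.}
On every pattern, a method that lacks either one needs order $K\epsilon^{-d/2}$ evaluations to achieve~\eqref{eq:goal} (Theorem~\ref{thm:every}). Two parallel rounds of evaluations already attain $N^\star$ up to logarithmic factors.

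\medskip
Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:theory} proves the theorems, with the lemmas proved in Appendix~\ref{app}. Sections~\ref{sec:examples} and~\ref{sec:conclusion} give examples and remaining questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reduced Block Models}

Let $\Gamma_j=\{0,2^{-j},\dots,1\}$, and let $I_j$ denote piecewise multilinear interpolation on $\Gamma_j^d$. Interpolation in one coordinate has error at most $4^{-j}/8$ and does not increase the supremum norm. Hence $\|f_k-I_jf_k\|_\infty\le d\,4^{-j}/8$. We eliminate the private variables by setting
\[
v_k^j(c)=\min_{y\in[0,1]^b}I_jf_k(c,y)=\min_{y\in\Gamma_j^b}I_jf_k(c,y),
\qquad c\in[0,1]^a,
\]
and $v_k^{-1}=0$. For $j\ge0$, $v_k^j(c)$ is within $d\,4^{-j}/8$ of $\min_yf_k(c,y)$. Since also $|v_k^0|\le1$, we get $|v_k^j-v_k^{j-1}|\le d\,4^{-j}$ for all $j\ge0$.

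Put $\eta=\epsilon/(A+7)$, where $A$ is the absolute constant of Lemma~\ref{lem:screen}. Let $J$ be the least integer with $d\,4^{-J}\le\eta$, so that $2^J\asymp\epsilon^{-1/2}$. The \emph{corrections} $D_{k,i}=v_k^{J-i}-v_k^{J-i-1}$, for \emph{levels} $i=0,\dots,J$, satisfy
\begin{equation}\label{eq:corr}
\sum_{i=0}^JD_{k,i}=v_k^J,\qquad |D_{k,i}|\le4^i\eta .
\end{equation}
Level $0$ is the finest. A correction can be obtained in two ways:
\begin{itemize}
\item the whole function $D_{k,i}$ costs $(2^{J-i}+1)^d\lesssim2^{-id}\epsilon^{-d/2}$ evaluations;
\item one value $D_{k,i}(c)$ costs $\lesssim\epsilon^{-b/2}$ evaluations, since it involves at most $2^a$ coupling nodes on each of two grids.
\end{itemize}

For $s\in\Gamma_J^m$, define
\[
V(s)=\frac1K\sum_{k=1}^Kv_k^J(s_{S_k}),\qquad V^\star=\min_{s\in\Gamma_J^m}V(s).
\]
Then $V(s)$ is the minimum of $f(s,\cdot)$ over the private grids. The average of the interpolants $I_Jf_k$ is multilinear on each grid cell, so it is minimized at a grid point, where it equals $f$. Therefore
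\begin{equation}\label{eq:grid}
f^\star\le V^\star\le f^\star+\eta .
\end{equation}

\subsection{Sub-Gaussian Estimates}

A random variable $X$ has \emph{variance proxy} $\sigma^2$ if $\E e^{tX}\le e^{t^2\sigma^2/2}$ for all real $t$. We use the following standard facts~\cite[Chapter~2]{Wainwright}. Proxies of independent variables add. The centered mean of $n$ independent variables with values in $[-R,R]$ has proxy $R^2/n$. If $X$ has proxy $\sigma^2$, then
\begin{equation}\label{eq:subg}
\Pr(|X|>t)\le2e^{-t^2/(2\sigma^2)},\qquad \E e^{X^2/(4\sigma^2)}\le\sqrt2 .
\end{equation}

\section{Proposed Algorithm}\label{sec:algo}

\subsection{Overview of the Framework}

Algorithm~\ref{alg:main} keeps the two-level division of~\cite{FT}, but it does not try to underestimate each block. It estimates only the average $V$, and it resolves few blocks finely. The private variables of all blocks are optimized once, after the coupling vector has been fixed. We assume $\alpha>0$. For $\alpha=0$, evaluating every block on $\Gamma_J^d$ achieves~\eqref{eq:goal}, by~\eqref{eq:grid}.

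\begin{algorithm}[ht]
\caption{Two-Level Optimization with Sampled Blocks}\label{alg:main}
\eIf{$d\ge5$, $Q\le m\log(1/\epsilon)$ and $Q+\lambda\le K$}{
Obtain a candidate set $\Sigma\subseteq\Gamma_J^m$ by screening (Section~\ref{sec:screen})\;
}{
Set $\Sigma=\Gamma_J^m$\;
}
With fresh samples, build the estimate $\hat V$ of Section~\ref{sec:ml} for $\mu=\log(6|\Sigma|/\alpha)$\;
Let $\hat s$ minimize $\hat V$ over $\Sigma$, and set $\LB=\hat V(\hat s)-(A+4)\eta$\;
For each $k$, let $\hat x_k$ minimize $f_k(\hat s_{S_k},\cdot)$ over $\Gamma_J^b$\;
\Return{$(\hat s,\hat x)$ and $\LB$}\;
\end{algorithm}

Without screening, the evaluations form two parallel rounds. The minimizations over $\Gamma_J^m$ involve only stored tables and need no evaluations. Their arithmetic cost is polynomial for bounded $m$, but can be exponential in $m$ in general.

\subsection{Lower Bounding Procedure}\label{sec:ml}

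Given $\mu\ge1$, choose weights as follows. If $d=4$, let $\omega_i=J+1$. Otherwise let $\omega_i=(|i-i_0|+1)^2$. Here $i_0=0$, unless $d\le3$ and $\mu\le K$, in which case $i_0$ is the largest $i\le J$ with $\mu16^i\le K$. In all cases $\sum_i1/\omega_i\le4$.

At level $i$, draw $\lceil\mu\omega_i16^i\rceil$ blocks independently and uniformly, and average their corrections $D_{k,i}(s_{S_k})$ as functions of $s$. If this sample size is at least $K$, use the exact average over all blocks instead. The estimate $\hat V$ is the sum of the $J+1$ averages.

\subsection{Screening of the Coupling Variables}\label{sec:screen}

Taking $\Sigma=\Gamma_J^m$ makes $\mu$ of order $m\log(1/\epsilon)+\lambda$. Screening replaces this quantity by $\nu=Q+\lambda$. It begins with rough estimates and improves only those that the minimizer keeps using.

For each distinct scope $q$, let $w_q$ be the fraction of blocks with that scope, and let $V_q$ be the average of their functions $v_k^J$. Thus $V(s)=\sum_qw_qV_q(s_q)$. Put $n_q=\lceil\nu w_q\rceil$ and $\kappa_r=(3/2)^r$. For every pair $(q,c)$ with $c\in\Gamma_J^a$, and every \emph{stage} $r\ge0$, define an estimate $X_q^r(c)$ of $V_q(c)$. It is the sum, over levels $i$, of the mean of $D_{k,i}(c)$ over
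\begin{equation}\label{eq:sizes}
\big\lceil n_q\,(i+1)^2\,16^i\,\kappa_{\max\{i,r\}}\big\rceil
\end{equation}
independent uniform blocks of scope $q$. For $i\ge r$, the sample depends only on $(q,i)$. These samples are drawn at the start, and their corrections are computed as whole functions. For $i<r$, a fresh sample is drawn and its corrections are computed only at $c$. Distinct samples are independent.

Every pair starts at stage $0$. Let $P=|\Gamma_J^a|$. For $t=1,\dots,P$:
\begin{enumerate}
\item Let $s^t\in\Gamma_J^m$ minimize $\sum_qw_qX_q(s_q)$, where each pair uses the estimate of its current stage.
\item Count one \emph{selection} of each pair $(q,s^t_q)$. A pair that has now been selected $32^r$ times at its current stage $r$ moves to stage $r+1$, and its new estimate is computed.
\end{enumerate}
The set $\Sigma$ consists of $\lceil\log_2(3/\alpha)\rceil$ independent uniform draws from $s^1,\dots,s^P$.

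\section{Theoretical Analysis}\label{sec:theory}

We first analyze the algorithm, and then show that no method does better.

\subsection{Validity and Cost of the Algorithm}

\begin{lemma}[Multilevel estimate]\label{lem:ml}
For each fixed $s\in\Gamma_J^m$, $\Pr(|\hat V(s)-V(s)|>3\eta)\le2e^{-\mu}$. Building $\hat V$ takes $\lesssim\Psi(\mu)$ evaluations if $d\ne4$, and $\lesssim\Psi(\mu)\log^2(1/\epsilon)$ if $d=4$.
\end{lemma}

\begin{lemma}[Screening]\label{lem:screen}
There is an absolute constant $A$ with the following property. For $d\ge5$, screening takes $\lesssim(Q+\lambda)\epsilon^{-d/2}$ evaluations, and with probability at least $1-2\alpha/3$ the set $\Sigma$ contains a point $s$ with $V(s)\le V^\star+A\eta$.
\end{lemma}

\begin{theorem}[Validity and cost]\label{thm:upper}
For every pattern, Algorithm~\ref{alg:main} satisfies~\eqref{eq:goal}. The number of evaluations used to compute $\LB$ is
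\[
\lesssim
\begin{cases}
\Psi\big(\min\{Q,\,m\log(1/\epsilon)\}+\lambda\big), & d\ge5,\\
\Psi(m+\lambda)\log^3(1/\epsilon), & d=4,\\
\Psi(m+\lambda)\log(1/\epsilon), & d\le3.
\end{cases}
\]
Computing $\hat x$ takes $\lesssim K\epsilon^{-b/2}$ further evaluations.
\end{theorem}

\begin{proof}
By the two lemmas and a union bound over $\Sigma$, the following hold with probability at least $1-\alpha$: some $s\in\Sigma$ has $V(s)\le V^\star+A\eta$, and $|\hat V-V|\le3\eta$ on $\Sigma$. Then~\eqref{eq:grid} gives $\hat V(\hat s)\le f^\star+(A+4)\eta$, so $\LB\le f^\star$. Moreover,
\[
f(\hat s,\hat x)=V(\hat s)\le\hat V(\hat s)+3\eta=\LB+\epsilon .
\]
With screening we have $\mu\lesssim\lambda$, and without it $\mu\lesssim m\log(1/\epsilon)+\lambda$. The costs now follow from the lemmas, the rule for choosing $\Sigma$, and $\Psi(t\mu)\le t\Psi(\mu)$.
\end{proof}

\subsection{Limits That Hold for Every Pattern}\label{sec:tables}

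Our hard instances are \emph{table problems}. Each variable takes a label in $[M]$, and block $k$ is a table $T_k:[M]^d\to\{0,1\}$. The \emph{score} of a labeling is the fraction of tables that equal $1$ at it. Its \emph{regret} is the optimal score minus its score.

To embed a table problem in~\eqref{eq:problem}, divide $[0,1]^d$ into $M^d$ equal cells indexed by $[M]^d$. On cell $z$, set
\[
f_k(y)=-c_0M^{-2}\,T_k(z)\prod_{i=1}^d\sin^2(\pi My_i),\qquad c_0=\frac1{2\pi^2d}.
\]
The value and gradient vanish on cell boundaries, and the Hessian has norm at most $1$ inside each cell. So Assumption~\ref{as:smooth} holds. An evaluation can be answered by reading one table entry. At any point, $f$ is at least $-c_0M^{-2}$ times the score of the corresponding labeling, with equality at cell centers. Hence an $\epsilon$-optimal point gives a labeling of regret less than $\theta$ whenever
\begin{equation}\label{eq:M}
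\epsilon M^2<c_0\theta .
\end{equation}
Given $\theta$, we always take the largest such $M$. When $\theta/\epsilon$ is large, so is $M$, and $M\asymp(\theta/\epsilon)^{1/2}$.

\begin{lemma}[Hidden positions]\label{lem:needle}
Let $(\xi_z)$ be a finite family of independent uniform elements of $[M]^b$. Suppose an algorithm learns about them only through guesses of the form ``is $\xi_z=y$?''. If it makes $n$ guesses in expectation, then it finds at most $4n/M^b$ of the $\xi_z$ in expectation.
\end{lemma}

\begin{theorem}[Necessary evaluations]\label{thm:every}
The following hold for every pattern $H$.
\begin{enumerate}
\item[(i)] Computing a number $\LB$ with $\Pr(f^\star-\epsilon\le\LB\le f^\star)\ge1-\alpha$ requires $\gtrsim\min\{K,\lambda\}\epsilon^{-d/2}$ evaluations. In particular, deterministic methods require $\gtrsim K\epsilon^{-d/2}$.
\item[(ii)] $N(H,\epsilon,\alpha)\gtrsim K\epsilon^{-b/2}$.
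\item[(iii)] A method that achieves~\eqref{eq:goal} and chooses all its evaluation points before seeing any values requires $\gtrsim K\epsilon^{-d/2}$ evaluations.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\theta=1/4$ in~\eqref{eq:M}. We may assume $M\ge32$. Draw $s^\star\in[M]^m$ and $\xi_1,\dots,\xi_K\in[M]^b$ independently and uniformly. Let $T_k$ vanish except at $(s^\star_{S_k},\xi_k)$, where it equals a bit $B_k$. Let $N$ be the budget.

(i) Let the $B_k$ be independent fair bits, and suppose $N\le KM^d/8$. Run the algorithm on the zero tables. With probability at least $7/8$ it returns $\LB\ge-\epsilon$. Fix such a run, and let $I$ be the set of $k$ for which it reads the entry $(s^\star_{S_k},\xi_k)$ of $T_k$. Since $\E|I|\le N/M^d$, with probability at least $3/4$ we have $|I|\le4N/M^d\le K/2$. Given this, with probability at least $2^{-|I|-1}$ all bits in $I$ are $0$ and at least half of the others are $1$. The run on the actual tables is then identical, while $f^\star\le-c_0M^{-2}/4<-\epsilon\le\LB$. Therefore
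\[
\alpha\ge\tfrac78\cdot\tfrac34\cdot\tfrac12\cdot2^{-4N/M^d}\ge\tfrac14\,2^{-4N/M^d}.
\]
This is impossible for $\alpha=0$, and it gives $N\gtrsim\lambda M^d$ for $0<\alpha\le1/8$.

(ii) Let all $B_k=1$, and condition on $s^\star$. A read of $T_k$ with coupling labels $s^\star_{S_k}$ is a guess of $\xi_k$, and every other read returns $0$. Count the output as $K$ more guesses. A successful run finds more than $K/2$ of the $\xi_k$. Lemma~\ref{lem:needle} gives $7K/16\le4(N+K)/M^b$, so $N\gtrsim KM^b$.

(iii) Use the instance of (ii). The reads are now independent of $s^\star$, so at most $N/M^a$ of them are guesses in expectation. The same inequality gives $N/M^a\gtrsim KM^b$.
\end{proof}

For bounded $m$ and $d\ge5$, Theorems~\ref{thm:upper} and~\ref{thm:every} already match on every pattern. It remains to treat growing $m$ and small $d$.

\subsection{Optimality Analysis}

Call a distribution of table problems \emph{$(N,\theta,\beta)$-hard} if every algorithm that reads at most $N$ entries returns, with probability greater than $\beta$, coupling labels all of whose completions have regret at least $\theta$. If such a distribution exists on $H$, with $\beta\ge\alpha$ and $M$ satisfying~\eqref{eq:M}, then $N(H,\epsilon,\alpha)>N$.

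\begin{lemma}[Copies and padding]\label{lem:copies}
\leavevmode
\begin{enumerate}
\item[(i)] The union of $G$ independent copies of an $(N,\theta,1/2)$-hard distribution, on disjoint sets of variables, is $(GN/4,\theta/8,1/8)$-hard.
\item[(ii)] An $(N,\theta,\beta)$-hard distribution with at most $K$ blocks yields an $(N,\theta/2,\beta)$-hard distribution with exactly $K$ blocks and the same coupling variables.
\end{enumerate}
\end{lemma}

The next instance gives one coupling label a small advantage, spread over many blocks. It explains the change of behavior at $d=4$.

\begin{lemma}[A small common advantage]\label{lem:bias}
Let $\ell,g\ge1$ be integers and let $M\ge10$. On $8\ell g^2$ blocks with a common scope, there is an $\big(\ell g^2M^d/40,\ 1/(8g),\ 0.6\,e^{-\ell/10}\big)$-hard distribution.
\end{lemma}

The last instance hides one consistent labeling among many partly consistent ones. Although it has only $au$ coupling variables, the number of reads needed is a constant fraction of the total size of its $u^a$ tables.

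\begin{lemma}[A planted labeling]\label{lem:planted}
Let $a\ge2$. There are $c_1>0$ and $M_1$, depending only on $a$, with the following property. Let $M\ge M_1$, and let $u$ be a positive multiple of $48a$ with $u^{a-1}\le\log_2M$. Take $a$ groups of $u$ coupling variables, and one block for each way of choosing one variable from every group. On this pattern there is a $(c_1u^aM^d,\ 1/4,\ 1/2)$-hard distribution.
\end{lemma}

These constructions give the main result.

\begin{theorem}[Optimal evaluation complexity]\label{thm:main}
If $d\ge5$, then
\[
N^\star(K,m,\epsilon,\alpha)\asymp K\epsilon^{-b/2}
+\min\Big\{K,\ \min\big\{m^a,\,m\log\tfrac1\epsilon\big\}+\log\tfrac1\alpha\Big\}\,\epsilon^{-d/2}.
\]
If $d\le4$, then
\[
K\epsilon^{-b/2}+\Psi(m+\lambda)\ \lesssim\ N^\star(K,m,\epsilon,\alpha)\ \lesssim\ K\epsilon^{-b/2}+\Psi(m+\lambda)\log^p\tfrac1\epsilon,
\]
with $p=1$ for $d\le3$ and $p=3$ for $d=4$.
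\end{theorem}

\begin{proof}
The upper estimates follow from Theorem~\ref{thm:upper} and $Q\le m^a$. Theorem~\ref{thm:every} shows that the term $K\epsilon^{-b/2}$ is necessary. It also settles the case $K<8$, where $\Psi\lesssim\epsilon^{-d/2}$. Assume $K\ge8$. Since $\Psi(\mu_1+\mu_2)\le2\max\{\Psi(\mu_1),\Psi(\mu_2)\}$, we may treat the summands in the argument of $\Psi$ separately.

\emph{The terms $\Psi(m)$ and $\Psi(\lambda)$.}
Let $\mu$ be $\min\{K,m\}$ or $\min\{K,\lambda\}$, and put $\mu'=\max\{1,\lfloor\mu/(8a)\rfloor\}$. Then $\mu'\asymp\mu$ and $8\mu'\le K$. Let $g$ be an integer with
\[
1\le g\le\min\big\{\sqrt{K/(8\mu')},\ c_2/\epsilon\big\},
\]
where the constant $c_2$ is so small that~\eqref{eq:M} with $\theta=1/(128g)$ allows $M\ge10$.

If $\mu=\min\{K,m\}$, take $\mu'$ copies of the instance of Lemma~\ref{lem:bias} with $\ell=1$. They use $a\mu'\le m$ coupling variables, and Lemma~\ref{lem:copies}(i) applies because $0.6e^{-1/10}>1/2$. If $\mu=\min\{K,\lambda\}$, take one copy with $\ell=\mu'\le\lambda$, and note that $0.6e^{-\ell/10}\ge0.6\alpha^{1/10}\ge\alpha$. In both cases there are $8\mu'g^2\le K$ blocks. After padding, the regret threshold is at least $1/(128g)$, so
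\[
N^\star\gtrsim\mu g^2M^d\asymp\mu\,g^{2-d/2}\epsilon^{-d/2}.
\]
Take $g=1$ if $d\ge4$, and the largest allowed $g$ otherwise. This gives $N^\star\gtrsim\Psi(\mu)$, which completes the proof when $d\le4$ or $a=1$.

\emph{The remaining term.}
Let $d\ge5$ and $a\ge2$. Choose $M$ by~\eqref{eq:M} with $\theta=1/64$, and put
\[
R=\min\{K,\ m^a,\ m\log(1/\epsilon)\},\qquad
u_0=\min\big\{m/a,\ (\log_2M)^{1/(a-1)},\ (K/m)^{1/(a-1)}\big\}.
\]
Then $R\asymp mu_0^{a-1}$, and we must show $N^\star\gtrsim R\epsilon^{-d/2}$. If $u_0<48a$, then $R\lesssim\min\{K,m\}$ and the previous step applies. Otherwise let $u\ge u_0/2$ be the largest multiple of $48a$ not exceeding $u_0$. Take $G=\lfloor m/(au)\rfloor$ copies of the instance of Lemma~\ref{lem:planted}. They use at most $m$ coupling variables and $Gu^a\le mu^{a-1}\le K$ blocks. Lemma~\ref{lem:copies} gives $N^\star\gtrsim Gu^aM^d\asymp R\epsilon^{-d/2}$.
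\end{proof}

\section{Examples}\label{sec:examples}

\subsection{A Common Coupling Vector}

All test problems in~\cite{FT} have $m=a$. Table~\ref{tab} shows how the complexity grows with $K$ for those structures, and for one larger structure, when $\alpha$ and the tolerance on the \emph{sum} of the blocks are fixed. These are worst-case rates for the structures, not measurements on the test functions.

\begin{table}[ht]
\centering
\caption{Total evaluations at a fixed tolerance on the sum. The first three randomized rates hold up to logarithmic factors.}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
Structure & $(a,b)$ & Deterministic & Randomized\\
\midrule
CUTEst benchmarks & $(1,1)$ & $K^2$ & $K^{3/2}$\\
Mixed-effects estimation & $(2,1)$ & $K^{5/2}$ & $K^{7/4}$\\
Kinetic estimation & $(2,2)$ & $K^3$ & $K^2$\\
Four shared parameters & $(4,2)$ & $K^4$ & $K^3$\\
\bottomrule
\end{tabular}
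\end{table}

For $d\ge5$ and $K\asymp\epsilon^{-a/2}$, the cost falls from $\epsilon^{-(d+a)/2}$ to $\epsilon^{-d/2}$. This is nearly a square root when $a$ is much larger than $b$.

When $m=a$, the bounds of Theorem~\ref{thm:upper} hold even if only the total $f$ can be evaluated. The functions $\tilde f_k(s,x_k)=f(s,0)+f_k(s,x_k)-f_k(s,0)$ have average $f$, and $\tilde f_k/3$ satisfies Assumption~\ref{as:smooth}. A value of $\tilde f_k$ is determined by two values of $f$, at points that differ only in $x_k$.

\subsection{Chains}

The gain requires variables that are shared by many blocks. Suppose each coupling variable lies in a bounded number of blocks, as in a chain. Then a constant fraction of the blocks have disjoint scopes. Give each of these a table with a single uniformly placed $1$, and give the others zero tables. One such table is $(M^d/4,1,1/2)$-hard, since the success probability is at most $1/4+M^{-a}$. By Lemma~\ref{lem:copies}(i), order $K\epsilon^{-d/2}$ evaluations are necessary, and resolving every block is optimal.

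\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case number of evaluations needed for global optimization of partially separable smooth black boxes, as a function of the number of blocks, the number of coupling variables, the tolerance and the confidence level. The private variables must be searched once in every block. For $d\ge5$, the cost of searching the coupling variables is governed by their number and by the confidence level, however many blocks there are. Probabilistic validity therefore changes the order of the cost, provided that it is asked of the total lower bound.

Three limitations remain. For $d\le4$, logarithmic factors separate our estimates. For growing $m$, the result is sharp for the worst pattern, and particular patterns may be easier. Finally, the smoothness constant is assumed known and the analysis is worst-case. Combining block sampling with branch-and-bound pruning, so that both savings are obtained on favorable instances, is a natural next step.

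\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ml}}

By~\eqref{eq:corr}, $\hat V(s)$ is unbiased, and its error has variance proxy
\[
\sum_i\frac{16^i\eta^2}{\mu\omega_i16^i}\le\frac{4\eta^2}{\mu}.
\]
The tail bound follows from~\eqref{eq:subg}. The number of evaluations is
\[
\lesssim\epsilon^{-d/2}\sum_{i=0}^J\min\{K,\ \mu\omega_i16^i\}\,2^{-id}.
\]
The sum is always $\lesssim K$, which settles the case $\mu>K$. Let $\mu\le K$. For $d\ge5$ the sum is at most $\mu\sum_i(i+1)^22^{-i}\lesssim\mu$. For $d=4$ it is at most $\mu(J+1)^2$.

For $d\le3$, the terms with $i\le i_0$ add up to $\lesssim\mu2^{(4-d)i_0}$. If there are later terms, then $K<\mu16^{i_0+1}$, and they add up to $\lesssim K2^{-di_0}\lesssim\mu2^{(4-d)i_0}$. Since $16^{i_0}\asymp\min\{K/\mu,\epsilon^{-2}\}$, the cost is $\lesssim\Psi(\mu)$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

\emph{Cost.} We have $\sum_qn_q\le2\nu$. Since $d\ge5$, the initial samples for scope $q$ cost
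\[
\lesssim n_q\epsilon^{-d/2}\sum_i(i+1)^2\,24^i\,32^{-i}\lesssim n_q\epsilon^{-d/2}.
\]
Moving a pair $(q,c)$ to stage $r+1$ costs $\lesssim n_q(r+1)^224^{r+1}\epsilon^{-b/2}\lesssim32^rn_q\epsilon^{-b/2}$. Charge this to the $32^r$ selections that caused the move. Each scope receives $P\asymp\epsilon^{-a/2}$ selections, so all moves together cost $\lesssim\nu\epsilon^{-d/2}$.

\emph{Accuracy.} Regard the samples of all stages as drawn in advance. By~\eqref{eq:corr} and~\eqref{eq:sizes}, the error $E_q^r(c)=X_q^r(c)-V_q(c)$ has variance proxy
\[
\sum_i\frac{\eta^2}{n_q(i+1)^2\kappa_r}\le\frac{2\eta^2}{n_q\kappa_r}.
\]
Define
\[
Z_q^r(c)=\frac{n_qE_q^r(c)^2}{8\eta^2},\qquad
W_q^r(c)=\exp\big(\kappa_r(Z_q^r(c)-1)+1\big).
\]
By~\eqref{eq:subg}, $\E W_q^r(c)\le\sqrt2\,e^{1-\kappa_r}$. Considering $Z\le1$ and $Z>1$ separately, and using $\kappa_r\ge1$, gives
\begin{equation}\label{eq:ZW}
\exp\big(Z_q^r(c)\big)\le e+W_q^r(c).
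\end{equation}
Fix a minimizer $s^\circ$ of $V$, and put
\[
Y_q=e+\frac1P\sum_{c\in\Gamma_J^a}\sum_{r\ge0}32^rW_q^r(c)+\sum_{r\ge0}W_q^r(s^\circ_q).
\]
The variable $Y_q$ depends only on the samples of scope $q$, and not on the course of the run. So the $Y_q$ are independent. Since $\sum_r32^re^{-\kappa_r}<\infty$, we have $\E Y_q\le C$ for an absolute constant $C\ge e$. Markov's inequality for $\prod_qY_q$ shows that, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:Y}
\sum_q\log Y_q\le Q\log C+\log(3/\alpha)\le\nu(\log C+2).
\end{equation}

Let $E_{q,t}$ and $Z_{q,t}$ refer to the pair $(q,s^t_q)$, at the stage used in iteration $t$. Let $E^\circ_{q,t}$ and $Z^\circ_{q,t}$ refer likewise to $(q,s^\circ_q)$. A pair is selected at most $32^r$ times at stage $r$. Hence~\eqref{eq:ZW} gives $\frac1P\sum_te^{Z_{q,t}}\le Y_q$, and Jensen's inequality gives $\frac1P\sum_tZ_{q,t}\le\log Y_q$. Also $Z^\circ_{q,t}\le\log Y_q$ for every $t$.

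Since $s^t$ minimizes the current estimate,
\[
V(s^t)-V^\star\le\sum_qw_q\big(|E_{q,t}|+|E^\circ_{q,t}|\big).
\]
Average over $t$ and apply the Cauchy--Schwarz inequality with the weights $w_q/P$, which sum to $1$. Using $w_q/n_q\le1/\nu$ and then~\eqref{eq:Y},
\[
\frac1P\sum_{t=1}^P\big(V(s^t)-V^\star\big)
\le2\Big(\frac{8\eta^2}{\nu}\sum_q\log Y_q\Big)^{1/2}
\le\frac{A\eta}{2},
\qquad A=4\sqrt{8(\log C+2)}.
\]
On this event, at least half of the iterates satisfy $V(s^t)\le V^\star+A\eta$. The draws that form $\Sigma$ miss all of them with probability at most $\alpha/3$. \qed

\subsection{Proof of Lemma~\ref{lem:needle}}

Let $n_z$ be the number of distinct guesses about $\xi_z$, up to and including a correct one. Each of the first $\lceil M^b/2\rceil$ such guesses succeeds with conditional probability at most $2/M^b$. So $\xi_z$ is found by one of them with probability at most $2\E n_z/M^b$. By Markov's inequality, further guesses are made with probability at most $2\E n_z/M^b$. Summing over $z$ proves the claim. \qed

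\subsection{Proof of Lemma~\ref{lem:copies}}

(i) Consider an algorithm with at most $GN/4$ reads, of which $N_i$ fall in copy $i$. Simulating the other copies, and aborting before $N$ reads are exceeded, gives an algorithm for copy $i$ alone. So the original algorithm has regret at least $\theta$ on copy $i$, under every completion, with probability greater than $1/2-\E N_i/N$. The fraction $F$ of such copies thus has $\E F>1/4$, which implies $\Pr(F\ge1/8)>1/8$. The total regret is at least $\theta F$.

(ii) If there are $K'$ blocks, repeat each table $\lfloor K/K'\rfloor$ times with new private variables, and fill the remaining places with zero tables. A read of the new problem needs at most one read of the old one. The least regret of given coupling labels is multiplied by $K'\lfloor K/K'\rfloor/K\ge1/2$. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

This proof and the next use a common device. Given bits $B(k,c)$ for blocks $k$ and $c\in[M]^a$, draw independent uniform $\xi_{k,c}\in[M]^b$ and set
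\[
T_k(c,y)=B(k,c)\,\mathbf 1\{y=\xi_{k,c}\}.
\]
The best score available with coupling labels $s$ is the average of $B(k,s_{S_k})$ over $k$. Strengthen each read so that it tells whether $y=\xi_{k,c}$ and, if so, reveals $B(k,c)$. Call the first revelation of a bit a \emph{probe}, and regard the $\xi_{k,c}$ as internal randomness of the algorithm. By Lemma~\ref{lem:needle}, an algorithm with $N$ reads becomes a randomized algorithm that, for every $B$, makes at most $4N/M^b$ probes in expectation.

Now put $\tau=\ell g^2$, so that there are $8\tau$ blocks, and let $N=\tau M^d/40$. Draw $c^\star\in[M]^a$ uniformly. Under $\Pr_0$, the columns $B(\cdot,c)$ are independent uniform strings with exactly $4\tau$ ones. Under $\Pr_1$, column $c^\star$ instead has exactly $4\tau+\ell g$ ones. Under $\Pr_1$, every label other than $c^\star$ has regret at least $1/(8g)$. We show that $\Pr_1$ is hard.

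Let $\mathcal A$ be the event that the output is not $c^\star$ and at most $\tau$ bits of column $c^\star$ are probed. Under $\Pr_0$ the run is independent of $c^\star$, so
\[
\Pr\nolimits_0(\mathcal A)\ge1-M^{-a}-\frac{4N}{M^d\tau}\ge0.8 .
\]
Stop the run if it requests a $(\tau+1)$st bit of column $c^\star$. Before then, the conditional probabilities $p_0$ and $p_1$ that the next bit of this column is $1$ satisfy $3/7\le p_0\le4/7$ and $0\le p_1-p_0\le1/(7g)$. Hence $p_1(1-p_1)\ge10/49$ and
\[
\frac{p_0^2}{p_1}+\frac{(1-p_0)^2}{1-p_1}=1+\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le1+\frac1{10g^2}.
\]
Probes of other columns have the same conditional law under both measures. So the likelihood ratio $L=d\Pr_0/d\Pr_1$ of $c^\star$ and the stopped run satisfies $\E_1L^2\le e^{\ell/10}$. These data determine $\mathcal A$. By the Cauchy--Schwarz inequality, $\Pr_0(\mathcal A)^2\le\Pr_1(\mathcal A)\,\E_1L^2$, and thus $\Pr_1(\mathcal A)\ge0.64\,e^{-\ell/10}$. \qed

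\subsection{Proof of Lemma~\ref{lem:planted}}

We use the device of Appendix~\ref{app:bias}. Put
\[
U=u^a,\qquad \tau=\Big(\frac{u}{48a}\Big)^a,\qquad \rho=M^{-8a/u^{a-1}} .
\]
The \emph{entries} of a labeling $s\in[M]^{au}$ are the $U$ pairs $(k,s_{S_k})$. Under $\Pr_0$, the bits are independent and equal $1$ with probability $\rho$. Under $\Pr_s$, the bits at the entries of $s$ are set to $1$ instead. The hard distribution draws $s^\star$ uniformly and then uses $\Pr_{s^\star}$. Its optimal score is $1$.

\emph{Step 1: a good labeling shares many entries with $s^\star$.}
The probability that some labeling has at least $U/2$ ones at entries not shared with $s^\star$ is at most
\[
M^{au}\,2^U\rho^{U/2}\le M^{au+u-4au}\le\tfrac1{10},
\]
where we used $u^{a-1}\le\log_2M$. Outside this event, a labeling of score above $3/4$ shares more than $U/4\ge\tau$ entries with $s^\star$.

Take an algorithm with $N=c_1UM^d$ reads, and abort it before it exceeds $40N/M^b$ probes. This changes its output with probability at most $1/10$. Then let it probe all entries of its output. It now makes at most
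\[
n=(40c_1+M^{-a})\,UM^a
\]
probes. Let $h$ be the number of entries of $s^\star$ that it probes. We show that $\Pr(h\ge\tau)\le1/10$ for each fixed value of its internal randomness. The original algorithm then scores above $3/4$ with probability at most $3/10$, which proves the lemma.

\emph{Step 2: change of measure.}
Let $\mathcal E_{s,k}$ be the event that $(k,s_{S_k})$ is probed, and that fewer than $\tau$ entries of $s$ were probed before it. Define
\[
L_{s,k}=\mathbf 1_{\mathcal E_{s,k}}\prod_z\frac{B(z)}{\rho},
\]
where $z$ ranges over the entries of $s$ probed before $(k,s_{S_k})$. The event is determined by the answers that precede this probe, and the product is their likelihood ratio. Hence $\Pr_s(\mathcal E_{s,k})=\E_0L_{s,k}$.

Let $\bar L_{k,c}$ be the average of $L_{s,k}$ over all $s$ with $s_{S_k}=c$. It vanishes unless $(k,c)$ is probed, and at most $n$ pairs are probed. Since $\min\{h,\tau\}=\sum_k\mathbf 1_{\mathcal E_{s^\star,k}}$, the Cauchy--Schwarz inequality gives
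\begin{equation}\label{eq:hits}
\E\min\{h,\tau\}=M^{-a}\sum_{k,c}\E_0\bar L_{k,c}
\le M^{-a}\Big(n\sum_{k,c}\E_0\bar L_{k,c}^2\Big)^{1/2}.
\end{equation}

\emph{Step 3: the second moment.}
Let $s$ and $s'$ both equal $c$ on $S_k$, and let them share $\chi$ entries besides $(k,c)$. When $L_{s,k}L_{s',k}\ne0$, at most $\min\{\tau,\chi\}$ factors occur twice in this product, and $(B(z)/\rho)^2=\rho^{-1}B(z)/\rho$. With each factor counted once, the product is the likelihood ratio for planting both $s$ and $s'$, restricted to an event. Its expectation is therefore at most $1$, and
\[
\E_0[L_{s,k}L_{s',k}]\le\rho^{-\min\{\tau,\chi\}} .
\]
Suppose $s$ and $s'$ agree on exactly $j$ variables outside $S_k$. By the arithmetic--geometric mean inequality over the $a$ groups, $\chi+1\le(1+j/a)^a$, so $\chi\le3j^a$. Since $a\ge2$,
\[
\min\{\tau,\chi\}\le\tau^{1-1/a}\chi^{1/a}\le\frac{3j\,u^{a-1}}{48a},
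\qquad\text{and so}\qquad
\rho^{-\min\{\tau,\chi\}}\le M^{j/2}.
\]
If $s$ and $s'$ are independent and uniform outside $S_k$, they have exactly $j$ such agreements with probability at most $(au/M)^j$. Because $u\le\log_2M$, for $M_1$ large we obtain
\[
\E_0\bar L_{k,c}^2\le\sum_{j\ge0}\big(au/\sqrt M\big)^j\le2 .
\]
There are $UM^a$ pairs $(k,c)$. Substituting in~\eqref{eq:hits},
\[
\Pr(h\ge\tau)\le\frac{\E\min\{h,\tau\}}{\tau}\le(48a)^a\sqrt{2\,(40c_1+M^{-a})} .
\]
This is at most $1/10$ when $c_1$ is small and $M_1$ is large. \qed

\end{document}
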